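# Proximal Learning With External Controls When Censoring Depends on the Confounder and Both Negative Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Active-controlled HIV prevention trials need outside data to learn what incidence would have been under placebo. Song et al. (2026) identify this quantity from an external placebo arm and two negative controls, provided that censoring depends on neither the unmeasured confounder nor the negative control outcome. Other proximal methods lift one of these restrictions at a time. We lift both, requiring instead that these two variables do not interact in the censoring hazard. Under a rank condition, the outcome bridge, treatment bridge and doubly robust formulas all remain valid once the censoring weight is replaced by an identified matrix of weights. For a confounder with $K$ classes, a negative control exposure with $m$ levels and a negative control outcome with $d$ levels, identification holds on a nonempty open set of laws if and only if $d\ge K+1$ and $K/m+(K-1)/d\le1$. If the excluded interaction is allowed, no number of levels suffices. For a binary confounder, we construct an explicit root-$n$ consistent estimator.

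*Keywords:* active-controlled trials, data integration, dependent censoring, latent classes

## 1 HIV Prevention Trials With Informative Dropout

### 1.1 HPTN 083 and its external control

HPTN 083 compared injectable cabotegravir with daily oral prophylaxis and had no placebo arm. To estimate the placebo risk of its participants, Song et al. (2026) borrowed the placebo arm of the Antibody Mediated Prevention (AMP) study. The two populations may differ in their local transmission environment $U$, which was not measured. Those authors used geographic region as a negative control exposure $Z$, and baseline sexually transmitted infection (STI) as a negative control outcome $W$. Their Theorem 1 identifies the placebo risk for binary $U$ by combining two bridge functions with inverse probability of censoring weighting (IPCW).

### 1.2 Gaps in the treatment of censoring

That theorem lets censoring depend only on $Z$ and the measured covariates $X$. Yet the environment that raises HIV risk may also make retention harder. An STI diagnosis may likewise change how often a participant returns to the clinic. Censoring then depends on $U$ and $W$ together. Ordinary IPCW is unavailable because $U$ is hidden, and $W$ is no longer a negative control for censoring.

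### 1.3 Review of related identification methods

Identification from two proxies goes back to Kuroki and Pearl (2014) and Miao et al. (2018). The doubly robust theory is due to Shi et al. (2020) and Cui et al. (2024). For censored outcomes, Ying et al. (2022), Brahma et al. (2026) and Gao et al. (2026) assume that censoring is independent of the event time given the observed variables. This allows an effect of $W$ but leaves out dropout driven by $U$.

The closest work is Ying (2024), which develops a suggestion of Ying et al. (2022). There censoring may depend on $U$ and $Z$, and a bridge process in $Z$ replaces the censoring weight. We borrow that idea. The bridge process is identified, however, by excluding $W$ from the censoring hazard. A separate literature combines exclusion restrictions with a copula model (Hiabu et al., 2025; Tedesco, 2026).

### 1.4 Method development

We let the censoring hazard be the sum of an unspecified function of time and $(U,Z,X)$ and an unspecified function of time and $(Z,W,X)$. Thus every baseline variable may affect dropout, and $W$ may also affect infection directly. To our knowledge, identification has not been established for this model.

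Section 2 extends Theorem 1 of Song et al. to it, determines how many levels the negative controls need, and shows that the remaining restriction cannot be dropped. Section 3 treats a binary confounder, and Section 4 discusses limitations. All proofs are in the Supplement.

## 2 Methods

### 2.1 Notation and setup

Let $R=0$ mark the primary trial and $R=1$ the external placebo arm, and let $T^*(0)>0$ be the infection time under placebo. The target is
$$\theta=P\{T^*(0)\le t\mid R=0\}.$$
We observe $(R,X,Z,W)$ for everyone, although our formulas do not use $Z$ in the primary trial. In the external study we also observe $T=\min\{T^*(0),C\}$ and $\Delta=I\{T^*(0)\le C\}$, where $C$ is the censoring time and follow-up ends at $t$. Outcomes under active treatment are unrestricted by the model, so we omit them.

Take $Z\in\{1,\dots,m\}$ and $W\in\{1,\dots,d\}$. Continuous negative controls are covered at the end of Section S1.1.

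**Assumption 1 (Negative controls).** $(Z,R)\perp\!\!\!\perp(T^*(0),W)\mid U,X$, where $U\in\{1,\dots,K\}$ for some unknown $K\ge2$.

**Assumption 2 (Positivity).** $P(R=0\mid X)>0$, and $P(R=1,U=u,Z=z,W=w\mid X)>0$ for all $u,z,w$. Given $U=u$, $W=w$ and $X$, the time $T^*(0)$ has a positive hazard $\lambda_s(u,w)$ that is continuous on $[0,t]$.

We work conditionally on $X$ and usually suppress it. Define
$$A_0(z,u)=P(Z=z,U=u\mid R=1),\qquad B_s(u,w)=P\{W=w,\ T^*(0)\ge s\mid U=u\},$$
and put $\Gamma_s=-\partial_sB_s=B_s\circ\lambda_s$ and $p_u=P(U=u\mid R=0)$. Here $\circ$ is the entrywise product. Quotients, logarithms and exponentials of tables are also entrywise, and $\mathbf 1$ is a vector of ones.

**Assumption 3 (Completeness).** $A_0$ and $B_0$ have rank $K$.

To cover the earlier censoring models in one statement, we fix two linear spaces. The space $\mathcal A$ is either $\{0\}$ or all functions of $(z,u)$. The space $\mathcal B$ is any space of functions of $(z,w)$ that contains the functions of $z$. When both are unrestricted, we speak of the *full model*.

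**Assumption 4 (Censoring).** In the external study, $C\perp\!\!\!\perp T^*(0)\mid U,Z,W,X$, and
$$P(C\ge s\mid U,Z,W,X,R=1)=\exp\{-a_s(Z,U)-b_s(Z,W)\},\qquad 0\le s\le t. \tag{1}$$
Here $a_s\in\mathcal A$ and $b_s\in\mathcal B$ are unknown, $a_0=b_0=0$, and $a_s$ is continuous in $s$.

For example, $C$ may be the earlier of two conditionally independent times. One is driven by the environment and region. The other is driven by all recorded baseline variables and may have atoms.

We call a quantity *identified* at a law if it takes the same value under every law that satisfies Assumptions 1–4 and has the same observed distribution.

### 2.2 A proximal approach to dependent censoring

#### 2.2.1 Identification by matrix weights

Let $A_s=A_0\circ e^{-a_s}$. By moving a function of $z$ between $a_s$ and $b_s$, we normalize so that $A_s\mathbf 1=A_0\mathbf 1$. The external data consist of two $m\times d$ tables at each time: the at-risk probabilities $M_s(z,w)=P(Z=z,W=w,T\ge s\mid R=1)$, and the hazards $\mu_s(z,w)$ of an observed infection. Summing over $U$ gives
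$$M_s=e^{-b_s}\circ(A_sB_s),\qquad \mu_s=\frac{A_s\Gamma_s}{A_sB_s}. \tag{2}$$
The factor $e^{-b_s}$ destroys the low rank of $M_s$ on which bridge arguments rest. It cancels from $\mu_s$, however, and $B_s$ is determined by the past values of $\Gamma$. We can therefore try to solve for $(A_s,\Gamma_s)$ forward in time.

Let $E_s$ and $\mathrm{Cov}_s$ denote moments given $(Z,W,X)$, $T\ge s$ and $R=1$.

**Assumption 5 (Risk-set completeness).** For each $s\in[0,t]$, if $\alpha\in\mathcal A$ and a function $\ell(u,w)$ satisfy
$$E_s\alpha(Z,U)\in\mathcal B,\qquad E_s\ell(U,W)+\mathrm{Cov}_s\{\alpha(Z,U),\lambda_s(U,W)\}=0,$$
then $\ell=0$ and $\alpha$ does not depend on $u$.

Taking $\alpha=0$ shows that $A_s$ then has rank $K$. For a function $g$ of $Z$ and $X$, define
$$\Pi_s=I+(A_0-A_s)(A_s^\top A_s)^{-1}A_s^\top,\qquad(\Omega_sg)(z,w)=e^{b_s(z,w)}\sum_{z'}g(z')\Pi_s(z',z),$$
and let $Y_g=\Delta I(T\le t)(\Omega_Tg)(Z,W)$.

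**Theorem 1 (Identification under dependent censoring).** *Under Assumptions 1–5, $\theta$ and the weights $\Omega_s$, $0\le s\le t$, are identified. There exist functions $h$ and $q$ such that*
$$E\{Y_g-g(Z,X)h(W,X)\mid X,R=1\}=0\quad\text{for every }g, \tag{3}$$
$$E\{q(Z,X)\mid W,X,R=1\}=\frac{P(R=0\mid W,X)}{P(R=1\mid W,X)}. \tag{4}$$
*Any such functions satisfy*
$$\theta=E\{h(W,X)\mid R=0\}=\frac{E(RY_q)}{P(R=0)}. \tag{5}$$
*Moreover, if at least one of (3) and (4) holds, then*
$$\theta=\frac{E\big[R\{Y_q-q(Z,X)h(W,X)\}+(1-R)h(W,X)\big]}{P(R=0)}. \tag{6}$$

The expectations in (5) and (6) are taken first given $X$, so no integrability condition is needed. The earlier censoring models arise as special cases.

- If $\mathcal A=\{0\}$, Assumption 5 follows from Assumption 3, and $\Pi_s=I$. Then $\Omega_sg=g(Z)/P(C\ge s\mid Z,W,X,R=1)$. When $\mathcal B$ contains only functions of $z$, equations (3)–(6) are those of Theorem 1 of Song et al. (2026). Unrestricted $\mathcal B$ gives the censoring model of Ying et al. (2022).
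- If $\mathcal A$ is unrestricted and $\mathcal B$ contains only functions of $z$, we obtain the model of Ying (2024) with baseline variables. Assumption 5 holds whenever $A_s$ and $B_s$ have rank $K$, which is the completeness required there. Indeed, $E_s\alpha=c(Z)$ gives $\{A_s\circ(\alpha-c)\}B_s=0$, so $\alpha=c$ and then $\ell=0$.

#### 2.2.2 The number of levels required

In the full model, it is not clear that Assumption 5 can hold at all. We now determine exactly when it can.

Fix a covariate stratum and integers $m,d\ge K$. Let $\mathcal M$ be the set of laws in the full model for which every $P(R=0,U=u,Z=z)$ is positive and the event and censoring hazards are positive and continuously differentiable on $[0,t]$. Two laws are close if their baseline probabilities are close and their hazards are close in the $C^1$ norm.

**Theorem 2 (Sharp threshold).** *Consider the condition*
$$d\ge K+1\qquad\text{and}\qquad\frac Km+\frac{K-1}d\le1. \tag{7}$$

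*(a) If (7) holds, then Assumption 5 holds, and $\theta$ is identified, on a nonempty open subset of $\mathcal M$. For almost every $(A_0,B_0,\lambda_0)$, Assumption 5 holds on some initial time interval, whatever the later hazards.*

*(b) If (7) also holds with $(m,d)$ replaced by each of $(m-1,d)$ and $(m,d-1)$, then that open subset is dense.*

*(c) If (7) fails, then $\theta$ is unidentified at every law in an open dense subset of $\mathcal M$.*

The second inequality compares the $md$ observed hazards with the $m(K-1)+Kd$ unknowns in $(A_s,\Gamma_s)$. The theorem says that this count gives the right answer except when $d=K$. In that case, an effect of $W$ on censoring can be imitated by a time-varying change of latent coordinates, however rich $Z$ is.

For $m=d$, the threshold is $2K-1$ levels. For $d=K+1$, it is $m\ge K(K+1)/2$.

#### 2.2.3 Interaction between the confounder and the negative control outcome

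The exponent in (1) omits one pairwise term. That term cannot be added.

**Theorem 3 (Nonidentification under interaction).** *Enlarge (1) to $\exp\{-a_s(Z,U)-b_s(Z,W)-c_s(U,W)\}$, with $c$ unknown and $c_0=0$. In a fixed stratum, take a law satisfying Assumptions 1–3, with every $P(R=0,U=u,Z=z)$ positive, with $a,b,c$ continuously differentiable, and with positive censoring hazard. For any $m$, $d$, $\mathcal A$ and $\mathcal B$, the risk $\theta$ is unidentified in the enlarged model whenever*
$$\sum_wB_t(1,w)\int_0^t\frac{B_s(2,w)}{B_s(1,w)}\big\{e^{c_s(1,w)-c_s(2,w)}-1\big\}\{\lambda_s(2,w)-\lambda_s(1,w)\}\,ds\ne0. \tag{8}$$

Condition (8) holds, for instance, if class 2 has both a higher infection hazard and a larger $c_s$ than class 1 for all $w$ and $s>0$.

## 3 Case Study: A Binary Transmission Environment

Song et al. take $K=2$, and (7) then reads $m\ge3$ and $d\ge3$. Their dichotomized negative controls therefore cannot support the full model. Finer versions were recorded: AMP enrolled in four countries, and the joint gonorrhea and chlamydia result has four levels. If these are valid negative controls, Theorem 2(b) applies.

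For $K=2$, the solution is explicit. Let $r_z$ be the rows of $A_s$ and $\beta_w$ the columns of $B_s$. Suppose that, for every $s\le t$:

1. $r_1,r_2,r_3$ are pairwise nonproportional;
2. $\beta_1,\beta_2,\beta_3$ are pairwise nonproportional;
3. $\lambda_s(1,w)\ne\lambda_s(2,w)$ for $w=1,2,3$.

The first two conditions say that three levels of each negative control carry different likelihood ratios for $U$. They permit strongly informative dropout. If $a_s$ is additive in $(z,u)$ and $\lambda_s$ is additive in $(u,w)$, they hold at all times as soon as they hold at baseline.

Given a $2\times d$ matrix $B$ with columns $\beta_w$ and a hazard table $\mu$, let $V$ be a nonzero $2\times2$ matrix whose rows solve
$$(\mu_{1w}-\mu_{3w})\,v_1\beta_w+(\mu_{2w}-\mu_{3w})\,v_2\beta_w=0,\qquad w=1,2,3. \tag{9}$$
Put $\Psi(B,\mu)=V^{-1}\{\mu^{[2]}\circ(VB)\}$, where the superscript selects the first two rows. With $\rho_w=P(W=w\mid R=0)$, consider
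$$\partial_sB_s^*=-\Psi(B_s^*,\mu_s),\qquad B_0^*=M_0^{[2]},\qquad\theta=\rho^\top B_0^{*\top}(B_0^*B_0^{*\top})^{-1}(B_0^*-B_t^*)\mathbf 1. \tag{10}$$

Given $n$ independent observations from the stratum, define $\hat\theta$ by substitution in (10). Use sample proportions for $M_0$ and $\rho$. For $\mu_s$, use events divided by person-time on $\lceil n^{1/3}\rceil$ equal subintervals of $[0,t]$.

**Theorem 4 (Explicit formula and estimation).** *Let $K=2$, and suppose Assumptions 1–4 and conditions 1–3 hold. Then (10) is well defined and gives the placebo risk in the stratum. If $\mu_s$ is Lipschitz in $s$, then $\hat\theta$ exists with probability tending to one, and $\sqrt n(\hat\theta-\theta)$ has a centered normal limit.*

No censoring model is fitted. For categorical $X$, the stratum estimates are averaged over the primary trial.

## 4 Discussion

Table 1 compares the censoring models for a confounder with $K$ classes.

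**Table 1.** Censoring models, conditional on $X$.

| Source | Terms in the censoring hazard | Levels required |
|---|---|---|
| Song et al. (2026), for $K=2$ | $Z$ | $m,d\ge K$ |
| Ying et al. (2022); Brahma et al. (2026) | $(Z,W)$ | $m,d\ge K$ |
| Ying (2024) | $(U,Z)$ | $m,d\ge K$ |
| Theorems 1 and 2 | $(U,Z)+(Z,W)$ | condition (7) |
| Theorem 3 | any of the above $+\,(U,W)$ | none suffice |

The results have limits. We take $U$ finite and fixed at baseline, whereas Ying (2024) allows continuous, time-varying latent variables. At the edge of (7), we prove identification over the whole follow-up on an open set and do not claim that this set is dense. The double robustness in (6) concerns $h$ and $q$ and presumes correct weights, as in Song et al. Estimation theory is given only for $K=2$.

We have not reanalyzed the trial data. With as few infections as AMP observed, the full model is likely to give wide intervals, and a smaller space $\mathcal B$ may be a useful compromise.

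---

# SUPPLEMENTARY MATERIAL

## S1 Technical Proofs

We fix a covariate stratum throughout. Let $F=(B_0-B_t)\mathbf 1=\int_0^t\Gamma_s\mathbf 1\,ds$ be the vector of class-specific risks. By Assumption 1, the placebo risk in the stratum is $p^\top F$, and $\rho^\top=p^\top B_0$.

### S1.1 Proof of Theorem 1

Let tildes denote a second law that satisfies Assumptions 1–4 and has the same observed distribution. The two laws share $M_s$. They share $\mu_s$ for almost every $s$, and hence for every $s$ by continuity.

*Step 1: alignment at baseline.* The identities $M_0=A_0B_0=\tilde A_0\tilde B_0$ are full-rank factorizations. Thus $\tilde K=K$, and there is an invertible $L$ with $\tilde A_0L=A_0$ and $L^{-1}\tilde B_0=B_0$. The rows of $B_0$ and $\tilde B_0$ sum to one, so $L\mathbf 1=\mathbf 1$. Put
$$\xi_s=(A_s,B_s,\Gamma_s),\qquad\bar\xi_s=(\bar A_s,\bar B_s,\bar\Gamma_s)=(\tilde A_sL,\ L^{-1}\tilde B_s,\ L^{-1}\tilde\Gamma_s).$$
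Equality of $\mu_0$ gives $A_0\bar\Gamma_0=A_0\Gamma_0$, so $\bar\xi_0=\xi_0$.

Let $\mathcal V=\{\dot A:\dot A\mathbf 1=0\}$ if $\mathcal A$ is unrestricted, and $\mathcal V=\{0\}$ otherwise. The normalization gives $\bar A_s-A_s\in\mathcal V$ for every $s$.

*Step 2: continuation in time.* Where $AB$ has positive entries, define the smooth map
$$\Phi(A,B,\Gamma)=\Big(\log(AB)\bmod\mathcal B,\ \frac{A\Gamma}{AB}\Big).$$
By (2), $\Phi(\bar\xi_s)=\Phi(\xi_s)$ for all $s$. In the risk set, $U=u$ has conditional probability $A_s(z,u)B_s(u,w)/(A_sB_s)(z,w)$. The derivative of $\Phi$ at $\xi_s$ in the direction $(A_s\circ\alpha,\,0,\,B_s\circ\ell)$ is therefore
$$\big(E_s\alpha\bmod\mathcal B,\ \ E_s\ell+\mathrm{Cov}_s(\alpha,\lambda_s)\big).$$
If $A_s\circ\alpha\in\mathcal V$ and $\alpha$ depends only on $z$, then $\alpha=0$. Assumption 5 thus makes the derivative injective on $\mathcal V\times\{0\}\times\mathbb R^{K\times d}$.

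Let $s_0$ be the largest time such that $\bar\xi=\xi$ on $[0,s_0]$. It exists by continuity. Suppose $s_0<t$. As $s\downarrow s_0$, both paths tend to $\xi_{s_0}$, so the mean value formula gives
$$0=D\Phi(\xi_{s_0})(\bar\xi_s-\xi_s)+o(\|\bar\xi_s-\xi_s\|).$$
By injectivity, there is a constant $\kappa$ such that, on an interval to the right of $s_0$,
$$\|\bar A_s-A_s\|+\|\bar\Gamma_s-\Gamma_s\|\le\kappa\|\bar B_s-B_s\|\le\kappa\int_{s_0}^s\|\bar\Gamma_v-\Gamma_v\|\,dv.$$
Gronwall's inequality gives $\bar\xi=\xi$ on that interval, a contradiction. Hence $s_0=t$.

*Step 3: identification.* We now have $\tilde A_s\tilde B_s=A_sB_s$, so $\tilde b_s=b_s$ by (2). The matrix $\Pi_s$ is unchanged when $A_0$ and $A_s$ are multiplied on the right by $L^{-1}$. Thus $\Omega_s$ is identified.

Equality of $\rho$ gives $\tilde p^\top LB_0=p^\top B_0$, so $\tilde p^\top L=p^\top$. Since $\tilde F=LF$, we obtain $\tilde p^\top\tilde F=p^\top F$.

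*Step 4: the formulas.* Because $\Pi_sA_s=A_0$, equation (2) yields
$$E(Y_g\mid X,R=1)=\int_0^tg^\top\Pi_sA_s\Gamma_s\mathbf 1\,ds=g^\top A_0F.$$
Write $\pi_j=P(R=j\mid X)$. Equation (3) says that $A_0(F-B_0h)=0$, or equivalently $B_0h=F$. Equation (4) says that $\pi_1q^\top A_0B_0=\pi_0p^\top B_0$, or equivalently $\pi_1q^\top A_0=\pi_0p^\top$. Both are solvable by Assumption 3.

For arbitrary $h$ and $q$, the conditional mean given $X$ of the bracket in (6) is
$$\pi_0p^\top F+(\pi_1q^\top A_0-\pi_0p^\top)(F-B_0h).$$
The second term vanishes under either (3) or (4). Averaging over $X$ proves (6). Taking $q=0$ or $h=0$ gives (5). ∎

*Continuous negative controls.* In the full model, let $Z$ and $W$ have positive densities given $U$. Use densities in $A_s$ and $B_s$, and read Assumption 3 as linear independence of the $K$ class densities. Suppose Assumptions 3 and 5 hold on a set of finite subtables $(z_1,\dots,z_m;w_1,\dots,w_d)$ of positive measure. Then $\theta$ is still identified.

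To see this, note first that $K$ is the rank of the kernel $M_0$, and $L$ exists as before. By Fubini's theorem, we can choose such a subtable on which the relations between the two laws hold, and on whose rows they hold for almost every $w$. Step 2 gives $\bar A_s=A_s$ on those rows. For almost every $w$, the corresponding columns of $B_s$ and $\bar B_s$ then solve the same linear equation $A_s\partial_s\beta=-\mu_s(\cdot,w)\circ(A_s\beta)$, with the same initial value. They coincide because $A_s$ has rank $K$, and Step 3 identifies $\theta$.

### S1.2 Two lemmas on generic rank

For a triple $(A,B,\Gamma)$, define the linear map
$$J(\dot A,\dot\Gamma)=(AB)\circ(\dot A\Gamma+A\dot\Gamma)-(A\Gamma)\circ(\dot AB).$$
Up to division by $(AB)\circ(AB)$, this is the derivative in $(A,\Gamma)$ of $\mu(A,B,\Gamma)=A\Gamma/(AB)$. Its kernel contains the $m$-dimensional space of *row scalings* $(\operatorname{diag}(c)A,0)$. In the full model, Assumption 5 says that the kernel contains nothing else.

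Write $r_z$ for the rows of $A$, and $\beta_w,\gamma_w$ for the columns of $B,\Gamma$. Put $k=d-K+1$, so that (7) reads $k\ge2$ and $mk\ge Kd$.

We compute the generic rank of $J$ by placing each $r_z$ on $K-1$ of the hyperplanes $\beta_w^\perp$. The first lemma chooses the hyperplanes. For $k=3$, its critical count $d(d-2)/3$ also appears in the study of tight hypergraphs by Arocha et al. (1992).

Call a family of $k$-sets *free* if any $j\ge1$ of its members together cover at least $k-1+j$ points.

**Lemma S1.** *Let $k\ge2$, $K\ge1$, $d=K+k-1$ and $m\ge1$. There are $k$-subsets $E_1,\dots,E_m$ of a $d$-point set and, for each point $w$, a free family $\mathcal F_w$ of sets $E_z$ containing $w$, such that $\sum_w|\mathcal F_w|=\min(mk,Kd)$.*

*Proof.* It suffices to take $m$ equal to the floor or ceiling of $Kd/k$. For larger $m$, add arbitrary sets. For smaller $m$, delete sets from the floor case. Each deletion lowers the sum by exactly $k$.

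We use one observation repeatedly:

(∗) Among $j$ intervals on a line with distinct starting points, the one that starts last misses the other $j-1$ starting points.

It also applies to arcs that do not cover their circle, by cutting at an uncovered point.

*Base case: $K\le k$.* Here $m\le d$. On $\mathbb Z_d$, take the arcs of length $k$ with the distinct starting points $\lfloor id/m\rfloor$, $0\le i<m$. Each point lies in $\lfloor mk/d\rfloor$ or $\lceil mk/d\rceil$ arcs. These counts are all at most $K$ if $mk\le Kd$, and all at least $K$ if $mk\ge Kd$.

Any $j\le K$ arcs cover at least $k-1+j$ points. This follows from (∗) if they miss a point, and from $d=k-1+K$ otherwise. Let $\mathcal F_w$ consist of the arcs through $w$, keeping only $K$ of them if there are more.

*Induction from $K$ to $K+k$.* We have $(K+k)(d+k)=Kd+k(2d+1)$. We must therefore add $k$ points and $2d+1$ sets, and use every new incidence.

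Label the old points by $\mathbb Z_d$, and let $Q$ be a disjoint copy of $\mathbb Z_k$. Put $k_-=\lfloor k/2\rfloor$ and $k_+=\lceil k/2\rceil$. For each $v\in\mathbb Z_d$, choose a $k_-$-subset $Q_v\subset Q$, taking $Q_0,\dots,Q_{k-1}$ to be the $k$ arcs of that length. If $k$ is odd, also arrange that $Q_v\ne Q_{v+1}$ cyclically. This is possible because at least three subsets are available. The new sets are $Q$ and, for $v\in\mathbb Z_d$,
$$G_v=Q_v\cup\{v,\dots,v+k_+-1\},\qquad G_v'=(Q\setminus Q_v)\cup\{v,\dots,v+k_--1\}.$$
Add each new set to the family of every point it contains. It remains to check freeness.

*A new point $x$.* Its family consists of $Q$ and, for each $v$, exactly one of $G_v,G_v'$. Select $j$ of the latter sets. Their arcs in $\mathbb Z_d$ have distinct starting points, so together with $Q$ they cover at least $k+j$ points, as required.

Without $Q$, observation (∗) gives $k+j-1$ points unless the arcs cover $\mathbb Z_d$. In that case, put $i=d-j$. We need $k-1-i$ covered points in $Q$.

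- If $i\ge k_+$, any one selected set supplies $k_-\ge k-i$ points.
- If $i<k_+$, note that each of the $k_+$ arcs of length $k_+$ through $x$ occurs as some $Q\setminus Q_v$. At least $k_+-i$ of them are selected. They lie within $2k_+-1\le k$ consecutive points, so by (∗) they cover at least $2k_+-1-i\ge k-1-i$ points.

*An old point $w$.* Exactly $k$ new sets contain $w$. We show that any $j\ge1$ of them cover at least $j$ points of $Q$ and at least $k-1+j$ points in total. Since the old family is free and avoids $Q$, the enlarged family is then free.

The selected arcs lie within the $2k_+-1\le d$ consecutive points centered at $w$, so (∗) applies. Let $\nu\le k_+$ be their number of distinct starting points.

- Suppose some pair $G_v,G'_v$ is selected. Then all of $Q$ is covered, along with at least $k_-+\nu-1$ old points. Both claims follow from $j\le\min(2\nu,k)\le k_-+\nu$.
- Otherwise $j=\nu$, and (∗) gives $k-1+j$ points in total. The claim about $Q$ is immediate if $j\le k_-$. If $j=k_-+1$, then $k$ is odd, and the selection includes $G_{w-k_-}$ and one of $G_{w-k_-+1},G'_{w-k_-+1}$. Their parts in $Q$ are distinct sets of size at least $k_-$, so they cover at least $k_-+1$ points. ∎

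**Lemma S2.** *Let $d\ge K+1$. There is a real triple $(A,B,\Gamma)$, not necessarily positive, with the following property. If $mk\ge Kd$, the kernel of $J$ consists of the row scalings. If $mk<Kd$, then $J$ is onto and its kernel contains some $(0,\dot\Gamma)$ with $\dot\Gamma\mathbf 1\ne0$.*

*Proof.* Take the sets of Lemma S1. Let $r_z$ be the cofactor vector orthogonal to the $K-1$ columns $\beta_w$, $w\notin E_z$. We claim that a generic $B$ has all $K\times K$ minors nonzero and makes each family $\{r_z:E_z\in\mathcal F_w\}$ linearly independent.

These are nonvanishing conditions on polynomials, so one example for each $w$ suffices. We use the Hall-type argument for generator matrices with prescribed zeros (Dau et al., 2014). Give $B$ one row for each $E_z\in\mathcal F_w$, with independent indeterminates on $E_z$ and zeros elsewhere. There are at most $K$ such rows, by freeness. Fill any remaining rows with indeterminates.

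The supports of any $j$ rows meet any $K$ given columns in at least $k-1+j-(d-K)=j$ columns. By Hall's theorem, every maximal minor is a nonzero polynomial. At values that keep these minors nonzero, the vectors $r_z$ in question are nonzero multiples of distinct coordinate vectors. This proves the claim.

Fix a generic $B$, so that $r_z\beta_w\ne0$ exactly when $w\in E_z$. Choose $\Gamma$ with every $r_z\gamma_w\ne0$, and suppose $J(\dot A,\dot\Gamma)=0$. The entries with $w\notin E_z$ give $\dot r_z\beta_w=0$, so $\dot r_z$ is a multiple of $r_z$. The remaining equations reduce to
$$r_z\dot\gamma_w=0\qquad(w\in E_z).$$
This system has rank at least $\sum_w|\mathcal F_w|=\min(mk,Kd)$.

If $mk\ge Kd$, it forces $\dot\Gamma=0$. Otherwise $J$ has rank $m(K-1)+mk=md$, and some column $\dot\gamma_w$ can be nonzero while all the others vanish. ∎

### S1.3 Proof of Theorem 2

Let $\Sigma$ be the set of positive triples with $\dim\ker J>m$. It is semialgebraic and closed among positive triples. It is invariant under positive rescaling of the rows of $A$, under multiplication of $\Gamma$ by a positive constant, and under $(A,B,\Gamma)\mapsto(AD^{-1},DB,D\Gamma)$ for positive diagonal $D$. The normalizations of $A$ and $B_0$ therefore play no role in membership.

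**(a)** By Lemma S2, $\Sigma$ lies in the zero set of a minor of $J$ that is a nonzero polynomial. So almost every baseline triple is outside $\Sigma$, and by continuity its path stays outside on an initial interval. By compactness of $[0,t]$, the laws whose entire path avoids $\Sigma$ form an open set.

To see that this set is nonempty, take a baseline triple outside $\Sigma$ that satisfies Assumption 3. Use the constant event hazards $\varepsilon\lambda_0$ and one common constant censoring hazard. For small $\varepsilon$, the triple $(A_s,B_s,\Gamma_s/\varepsilon)$ stays uniformly close to the chosen one. Theorem 1 now applies.

**(b)** We first show that $\Sigma$ has codimension at least two. Let $C_z$ be the matrix with columns $(r_z\beta_w)\gamma_w-(r_z\gamma_w)\beta_w$. As $\Gamma$ varies, these columns range freely over $r_z^\perp$. Hence the condition $\operatorname{rank}C_z<K-1$ has codimension $d-K+2\ge2$. The condition $\operatorname{rank}A<K$ has codimension $m-K+1\ge2$. Remove these sets from $\Sigma$, leaving $\Sigma'$.

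Take a point of $\Sigma'$. Suppose the table without row $z$ had only row scalings in its kernel. Then every kernel vector of the whole table would have $\dot\Gamma=0$ and $\dot r_zC_z=0$, so it would be a row scaling. This is impossible. Likewise, if the table without column $w$ had only row scalings, then $\dot A$ would be a row scaling and $A\dot\gamma_w=0$, which is again impossible.

By Lemma S2, for each $z$ there is thus a nonzero polynomial that vanishes on $\Sigma'$ and does not involve $r_z$. For each $w$, there is one that does not involve $(\beta_w,\gamma_w)$. A common factor of all these polynomials involves no variable. Their common zero set therefore has codimension at least two.

Now fix a law in $\mathcal M$. Multiply $A_0$, $B_0$ and $\lambda_s$ entrywise by $e^{\eta_1}$, $e^{\eta_2}$ and $e^{\eta_3}$, keep the censoring hazard, and renormalize. Up to the invariances above, the perturbed values of $(A_s,B_s,\lambda_s)$ are
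$$\Big(A_s\circ e^{\eta_1},\ \ B_0\circ\exp\Big\{\eta_2-e^{\eta_3}\circ\int_0^s\lambda_v\,dv\Big\},\ \ \lambda_s\circ e^{\eta_3}\Big).$$
For each $s$, this is a bijection from $\eta=(\eta_1,\eta_2,\eta_3)$ onto the positive triples. Its inverse is $C^1$ jointly in $s$ and the triple. The values of $\eta$ whose path meets $\Sigma$ thus form a $C^1$ image of $[0,t]\times\Sigma$, which is a null set. So arbitrarily small perturbations satisfy Assumption 5.

**(c)** Call $(A,B,\Gamma,p)$ *flexible* if there is a smooth map $(A',B',\Gamma',\tilde B,y)\mapsto(\tilde A,\tilde\Gamma)$, defined near $(A,B,\Gamma,B,0)$, such that
$$\mu(\tilde A,\tilde B,\tilde\Gamma)=\mu(A',B',\Gamma'),\qquad p^\top\tilde\Gamma\mathbf 1=p^\top\Gamma'\mathbf 1+y, \tag{S1}$$
and such that $(\tilde A,\tilde\Gamma)=(A',\Gamma')$ when $\tilde B=B'$ and $y=0$. We show that flexibility is generic when (7) fails.

*Case 1: $d\ge K+1$ and $mk<Kd$.* By Lemma S2, the map $(\dot A,\dot\Gamma)\mapsto(J(\dot A,\dot\Gamma),\,p^\top\dot\Gamma\mathbf 1)$ is onto at some real quadruple. It is therefore onto outside a proper algebraic set. At a positive quadruple where it is onto, restrict $(\tilde A-A',\tilde\Gamma-\Gamma')$ to a subspace on which the map is bijective. The implicit function theorem then solves (S1).

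*Case 2: $d=K$.* Here $B$ is invertible. Let $D_\eta=I+\eta D$ with $D=\operatorname{diag}(1,0,\dots,0)$, and set
$$\tilde A=A'B'D_\eta\tilde B^{-1},\qquad\tilde\Gamma=\tilde BD_\eta^{-1}B'^{-1}\Gamma'D_\eta.$$
Then $\tilde A\tilde B=A'B'D_\eta$ and $\tilde A\tilde\Gamma=A'\Gamma'D_\eta$, so the first equation in (S1) holds. At the base point, the derivative of $p^\top\tilde\Gamma\mathbf 1$ in $\eta$ is
$$p^\top(\Gamma D-BDB^{-1}\Gamma)\mathbf 1.$$
This rational function is not identically zero, as is seen by taking $\Gamma\mathbf 1=0$ and $p^\top\Gamma D\mathbf 1\ne0$. Wherever it is nonzero, the second equation in (S1) can be solved for $\eta$.

In both cases, the sufficient condition is open and dense, and it is unaffected by rescaling $p$ or the rows of $A$. Up to these scalings, $(A_t,B_t,\Gamma_t,p)$ ranges over a neighborhood when we perturb $A_0$ and $p$ and add small affine functions of $s$ to $\lambda_s$. So this quadruple is flexible on an open dense subset of $\mathcal M$.

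*Construction of a second law.* Take a law in that subset. Choose $\delta>0$ so that $(A_s,B_s,\Gamma_s,B_s,0)$ lies in the domain of the map for $s\in[t-\delta,t]$. Choose a smooth $\varphi$ supported in $(t-\delta,t)$ with integral one.

Leave the path unchanged before $t-\delta$. After that time, obtain $(\tilde A_s,\tilde\Gamma_s)$ by applying the map to $(A_s,B_s,\Gamma_s,\tilde B_s,\varepsilon\varphi(s))$, where
$$\partial_s\tilde B_s=-\tilde\Gamma_s,\qquad\tilde B_{t-\delta}=B_{t-\delta}.$$
At $\varepsilon=0$, the solution of this differential equation is $B_s$. For small $\varepsilon$, a solution therefore exists up to $t$, and the new triple tends to the old one in $C^1$ as $\varepsilon\to0$.

Keep the baseline law. Use the event hazard $\tilde\Gamma_s/\tilde B_s$, which is positive and continuous, and set
$$\tilde P(C\ge s\mid u,z,w,R=1)=\frac{\tilde A_s(z,u)}{A_0(z,u)}\cdot\frac{M_s(z,w)}{(\tilde A_s\tilde B_s)(z,w)}.$$
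This has the form (1) and equals one at $s=0$. It is $C^1$-close to the original censoring survival function, whose derivative is strictly negative, so it is a valid survival function.

The new law satisfies Assumptions 1–4. It has the same $M_s$ by construction and the same $\mu_s$ by (S1), and hence the same observed distribution. Its risk is $\int_0^tp^\top\tilde\Gamma_s\mathbf 1\,ds=\theta+\varepsilon$. ∎

### S1.4 Proof of Theorem 3

We move part of class 2 into class 1 and give the merged class independent event and censoring times, in the manner of Tsiatis (1975).

Put $H_s=e^{-c_s}$. The external at-risk probabilities and event densities are
$$e^{-b_s}\circ\{A_s(B_s\circ H_s)\}\qquad\text{and}\qquad e^{-b_s}\circ\{A_s(\Gamma_s\circ H_s)\}. \tag{S2}$$
Let $L=I+\varepsilon\mathbf e_1(\mathbf e_2-\mathbf e_1)^\top$, where the $\mathbf e_u$ are coordinate vectors. Then $L\mathbf 1=\mathbf 1$. Keep $b_s$, multiply the table $P(Z=z,U=u\mid R=0)$ on the right by $L^{-1}$, and define
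$$\tilde A_s=A_sL^{-1},\qquad\tilde\lambda_s=\frac{L(\Gamma_s\circ H_s)}{L(B_s\circ H_s)},\qquad\tilde B_s=(LB_0)\circ e^{-\int_0^s\tilde\lambda_v\,dv},\qquad\tilde H_s=\frac{L(B_s\circ H_s)}{\tilde B_s}.$$
For small $\varepsilon$, all probabilities and event hazards remain positive. The censoring survival function
$$\frac{\tilde A_s(z,u)}{\tilde A_0(z,u)}\,e^{-b_s(z,w)}\,\tilde H_s(u,w)$$
starts at one and is $C^1$-close to the original, so it is decreasing. If $a=0$, then $\tilde a=0$ as well. We have thus defined a law in the enlarged model. Both tables in (S2) are unchanged, and so is the law of $(Z,W)$ in the primary trial.

Since $\tilde p^\top=p^\top L^{-1}$, we have $\tilde\theta-\theta=\tilde p^\top(LB_t-\tilde B_t)\mathbf 1$. Only the first row of $LB_t-\tilde B_t$ can be nonzero. The functions $(LB_s)(1,w)$ and $\tilde B_s(1,w)$ agree at $s=0$. Writing the class as a subscript and suppressing $(s,w)$, their hazards are respectively
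$$\lambda_1+\varepsilon\frac{B_2}{B_1}(\lambda_2-\lambda_1)+O(\varepsilon^2)\qquad\text{and}\qquad\lambda_1+\varepsilon\frac{B_2H_2}{B_1H_1}(\lambda_2-\lambda_1)+O(\varepsilon^2),$$
uniformly in $s$. Hence $\tilde\theta-\theta$ equals $\varepsilon p_1$ times the left side of (8), plus $O(\varepsilon^2)$. This is nonzero for small $\varepsilon\ne0$. ∎

### S1.5 Proof of Theorem 4

*The formula.* Let $L=A_0^{[2]}$, which is invertible by condition 1. We show that $B_s^*=LB_s$ solves (10). Its initial value is $M_0^{[2]}$, as required.

Fix $s$. By condition 1, there are nonzero multiples $v_z$ of $r_zL^{-1}$ with $v_1+v_2+v_3=0$. By (2),
$$v_zL\gamma_w=\mu_{zw}\,v_zL\beta_w\qquad\text{for all }w\text{ and }z=1,2,3.$$
Summing over $z$ gives (9) for $B=LB_s$. The cases $z=1,2$ give $L\Gamma_s=V^{-1}\{\mu_s^{[2]}\circ(VLB_s)\}$, where $V$ is invertible by condition 1.

Conditions 1 and 3 imply $\mu_{1w}\ne\mu_{3w}$ for $w\le3$. Each equation in (9) therefore confines $VL\beta_w$ to a line. For any other solution $V'$, the matrix $V^{-1}V'$ has the three pairwise nonproportional eigenvectors $L\beta_w$, so it is scalar.

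Thus (9) has rank three. Taking $V$ to be its vector of cofactors shows that $\Psi$ is smooth near the true path. So $LB_s$ is the unique solution of the differential equation. Finally, $\rho^\top=p^\top L^{-1}B_0^*$, and the last expression in (10) equals $p^\top F$.

*Expansion of the estimator.* Suppose the estimated inputs are uniformly close to the true ones. By Gronwall's inequality, the solution exists on $[0,t]$ and differs from $B^*$ by $O(\|\hat M_0-M_0\|+\|\hat\mu-\mu\|_{L^1})$. Taylor expansion of $\Psi$ and variation of constants then give
$$\hat\theta-\theta=\mathcal L(\hat M_0-M_0,\hat\rho-\rho)+\sum_{z,w}\int_0^t\psi_s(z,w)(\hat\mu_s-\mu_s)(z,w)\,ds+O_p\big(n^{-1}+\|\hat\mu-\mu\|_{L^2}^2\big), \tag{S3}$$
where $\mathcal L$ is linear and $\psi$ is deterministic and Lipschitz in $s$.

Fix a cell $(z,w)$. Let $\hat M_s$ be its empirical at-risk proportion, so that $\sup_s|\hat M_s-M_s|=O_p(n^{-1/2})$, and recall that $M_t>0$. Let $S$ be its event count divided by the external sample size, minus the compensator $\int\hat M_s\mu_s\,ds$. Then $S$ is a martingale.

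For a bin $I$ of length $\delta\asymp n^{-1/3}$, write $S(I)$ for the increment of $S$ and $\bar\mu_I$ for the average of $\mu$. Then
$$\hat\mu_I-\bar\mu_I=\frac{S(I)+\int_I(\mu_s-\bar\mu_I)\hat M_s\,ds}{\int_I\hat M_s\,ds}.$$
The integral in the numerator is bounded by a constant times $\delta^2$ times the oscillation of $\hat M$ on $I$. These oscillations sum to at most one. Also, $\sum_IS(I)^2=O_p(n^{-1})$. Consequently,
$$\|\hat\mu-\mu\|_\infty=O_p(n^{-1/6}),\qquad\|\hat\mu-\mu\|_{L^2}^2=O_p\{(n\delta)^{-1}+\delta^2\}=o_p(n^{-1/2}).$$
So (S3) applies with probability tending to one, and its remainder is negligible.

Since $\psi$ and $\mu$ are Lipschitz, the same bounds give
$$\int_0^t\psi_s(\hat\mu_s-\mu_s)\,ds=\sum_I\frac{\int_I\psi_s\,ds}{\int_I\hat M_s\,ds}\,S(I)+O_p(\delta^2).$$
Replacing $\hat M$ by $M$ changes the sum by $O_p(n^{-1/2})\sum_I|S(I)|=O_p(n^{-1}\delta^{-1/2})$. The resulting deterministic step function converges boundedly and almost everywhere to $\psi/M$. By the martingale isometry, the integral therefore equals
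$$\int_0^t\frac{\psi_s}{M_s}\,dS_s+o_p(n^{-1/2}).$$
The leading term is an average of independent, bounded, centered variables. Each study's contribution to $\mathcal L$ in (S3) is also such an average. The central limit theorem completes the proof. ∎
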